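\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\textbf{Optimal Vaccination of an SEIR Epidemic Held at Capacity
Can Require Arbitrarily Many Campaigns}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discounted SEIR model of Moosavi Ramezanzadeh, vaccination and suppression keep prevalence below a hospital capacity, and optimal policies are described by bang--bang pieces and boundary-maintenance arcs. We show that this description cannot be refined to a bounded number of phases. Whenever suppression is costly, an optimal vaccination campaign never ends inside a boundary-maintenance arc. We then take the capacity, the maximal vaccination rate and the price of a dose to be of order $\eps$. The epidemic starts near the arc, and the parameters lie in an explicit range in which discounting makes it worthwhile to stay at capacity. As $\eps\to0$, every optimal policy contains at least $c/\eps$ separate vaccination campaigns, interlaced with lockdowns. We determine the limiting pattern exactly. The share of time spent vaccinating jumps from $0$ to $1/3$, rises continuously to $2/3$, and jumps to $1$. The lower bound passes to the penalized and finite-horizon problems when the penalty and the horizon are large.
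\end{abstract}

\section{Introduction}

A health authority whose hospitals are full has two instruments: it can suppress transmission, and it can vaccinate. Optimal control theory gives simple advice on each of them separately. For suppression in the SIR model with an ICU constraint, optimal policies have a few phases, one of which may hold prevalence at capacity \cite{MSW,AFG,FG}. For vaccination at linear cost, the classical answer is a single campaign at full speed \cite{MW,Behncke}. Della Rossa, Freddi and Goreac \cite{DFG} proved that vaccination still switches at most once in the SIR model under an ICU constraint. One switch also suffices for minimum-time eradication \cite{BBSG}. Park, Jang and Kim \cite{PJK} extended this to state-dependent rates under two sign conditions, and found numerically that an interruption can help when one condition fails. With weekly supply limits, Moschen and Aronna \cite{MA} obtain at most one switch per week in each population group.

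Moosavi Ramezanzadeh \cite{MR} combines the two instruments in a discounted SEIR model with a capacity $I_{\max}$ and a suppression cost proportional to prevalence. (See \cite{Grundel} for a numerical study of a related problem.) He derives a bang--bang law for both controls and identifies boundary-maintenance arcs, on which $i\equiv I_{\max}$ and suppression follows the feedback $h=\beta-\gamma/s$. The vaccination rate does not appear in this feedback. One would therefore hope to complete his analysis by a synthesis with a few phases, in which a campaign is simply superimposed on the arc. This paper shows that no such synthesis exists in general, and makes three contributions.

First, we prove that the instruments do not decouple. For all data with a positive suppression cost, optimal vaccination on a boundary-maintenance arc is bang--bang and is never switched off (Theorem~\ref{thm:rigid}). The economic reason is that preventing one infection costs $c_H/s$. Doses lower the susceptible fraction $s$, so suppression is cheaper just before a batch of doses than just after it.

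Second, we show that this effect can break the arc into arbitrarily many pieces. In the small-capacity regime of Assumption~\ref{ass}, a planner without a vaccine stays exponentially close to capacity (Proposition~\ref{prop:turnpike}). With a vaccine, every global minimizer has at least $(\mathcal N-o(1))/I_{\max}$ campaigns, for an explicit $\mathcal N>0$ (Theorem~\ref{thm:main}). The population is closed, the rates are constant and the supply of vaccine is steady, so nothing periodic is built into the model. We know of no earlier example of this kind.

Third, in the same regime we identify the pulses. Each campaign covers the end of a full lockdown and the beginning of the following release. The share of time spent vaccinating sweeps the interval $(1/3,2/3)$, whose endpoints do not depend on the parameters.

The mechanism is a state-constrained relative of the failure of Goh's condition for singular arcs with several controls \cite{Goh}; see \cite{ABG} for one control and a state constraint. Intermittent suppression alone was studied by Sheffield \cite{Sheffield} in a low-prevalence SEIR model. Our proof borrows two tools from other subjects: the rainflow decomposition of a signal into cycles, from fatigue analysis \cite{Rychlik}, and the Young measures on blown-up patterns of Alberti and M\"uller \cite{AM}.

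\textbf{Plan of Paper:} Section 2 rewrites the dynamics in terms of spare capacity. Section 3 proves the results. Section 4 evaluates the constants in an example, and Section 5 discusses limitations.

\textbf{Notation:} We write $x_+=\max\{x,0\}$. Fix $\alpha\in(0,1/2)$. For a measurable $v$ with values in $[0,1]$ and an interval $K$, the \emph{campaign count} $N(v;K)$ is the supremum of the integers $n$ such that $K$ contains $2n$ successive non-overlapping intervals on which the mean of $v$ is alternately $>1-\alpha$ and $<\alpha$. For a bang--bang $v$ it counts the switches from $1$ to $0$. It is superadditive in $K$ and weak-$*$ lower semicontinuous in $v$.

\section{Analysis of Controlled System}

The model of \cite{MR} is
\begin{equation}\label{eq:seir}
s'=-(\beta-h)si-us,\qquad e'=(\beta-h)si-\sigma e,\qquad i'=\sigma e-\gamma i,
\end{equation}
with $\beta,\sigma,\gamma>0$, $s_0,i_0>0$, $e_0\ge0$ and $s_0+e_0+i_0\le1$. A measurable pair $(u,h)$ is \emph{admissible} if $0\le u\le u_{\max}$, $0\le h\le h_{\max}<\beta$, and $u=0$ before $t_{\mathrm{delay}}$. The solution is then global, $s$ and $i$ are positive, and $s$ is strictly decreasing \cite[Section 2]{MR}. The pair is \emph{feasible} if also $i\le I_{\max}$ at all times. The running cost is
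\[
L_0=c_H\,ih+c_{NH}\,i+c_V\,us,\qquad c_{NH},c_V\ge0,
\]
discounted at a rate $\delta>0$. Throughout we assume $c_H>0$ and normalize $c_H=1$.

Put $\eps=I_{\max}$, and introduce the spare capacity and its derivative,
\[
y=1-i/\eps,\qquad z=y'=(\gamma i-\sigma e)/\eps .
\]
Feasibility means $y\ge0$. In the state $(s,y,z)$, system \eqref{eq:seir} reads
\begin{gather}
y''+(\sigma+\gamma)y'=\sigma(1-y)\bigl(\gamma-(\beta-h)s\bigr),\label{eq:y}\\
s'=-\eps F-us,\qquad F:=(\beta-h)s(1-y)=\gamma-\gamma y-\frac{y''+(\sigma+\gamma)y'}{\sigma}.\label{eq:s}
\end{gather}
We build competitors by prescribing $u$ and $y$. Then \eqref{eq:s} determines $s$, and \eqref{eq:y} determines $h$. Set
\[
\Pi=\frac{(\delta+\sigma)(\delta+\gamma)}{\sigma},\qquad \mu(s)=\frac{\Pi}{s}-\beta-c_{NH}.
\]

\begin{Assumption}[Small capacity]\label{ass}
The numbers $\beta,\sigma,\gamma,\delta,h_{\max},c_{NH},t_{\mathrm{delay}},s_0$ and $\bar u,\bar c>0$ are fixed, and $\eps$ is sufficiently small.
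\begin{enumerate}
\item \textbf{Scaling:} $I_{\max}=\eps$, $u_{\max}=\bar u\eps$ and $c_V=\bar c\eps$.
\item \textbf{Parameter range:} with $s_*=\sqrt{\gamma/(\delta\bar c)}$,
\[
\frac{\gamma}{\beta}<s_*<s_0<\min\Bigl\{1,\ \frac{\gamma}{\beta-h_{\max}},\ \frac{\Pi}{\beta+c_{NH}}\Bigr\}.
\]
\item \textbf{Initial state:} $z(0)^2\le\rho\,y(0)\le\rho^2$, where $\rho\in(0,1)$ is a sufficiently small constant depending only on the fixed numbers.
\end{enumerate}
\end{Assumption}

Item 3 allows a start on the arc, $i_0=\eps$ and $e_0=\gamma\eps/\sigma$, and an open set of nearby states. The last bound in item 2 says that $\mu(s_0)>0$. For $c_{NH}=0$ it means that $\delta$ exceeds the initial growth rate of the uncontrolled epidemic. If $\beta>\gamma$ and $h_{\max}>0$, item 2 can be met for every $\delta>0$ by taking $c_{NH}$ small and $s_*,s_0$ close to $\gamma/\beta$.

Under Assumption~\ref{ass} we fix $s_1,s_2$ with $\gamma/\beta<s_1<s_2<s_*$. The letters $c,C$ denote positive constants independent of $\eps$, $\rho$ and the controls. The next two lemmas hold under Assumption~\ref{ass}, and also with any smaller $u_{\max}\ge0$.

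\begin{lemma}[A priori bounds]\label{lem:apriori}
Every feasible pair satisfies
\[
|y''|\le C,\qquad z^2\le Cy,\qquad |s'|\le C\eps s,\qquad y(t)^{3/2}\le C\int_t^{t+1}y .
\]
\end{lemma}

\begin{proof}
The bound on $s'$ follows from $i\le\eps$. Since $e'\le\beta\eps-\sigma e$, we have $e\le C\eps$. Hence $z$ is bounded, and so is $y''$ by \eqref{eq:y}. Extend $y$ to $t<0$ by $y(0)+z(0)t+\rho t^2/4$, which is nonnegative by item 3. A nonnegative function on $\R$ with $|y''|\le C$ satisfies $(y')^2\le2Cy$. Thus $\sqrt y$ is Lipschitz, and $y\ge y(t)/4$ on $[t,t+c\sqrt{y(t)}]$. This gives the last bound.
\end{proof}

\begin{lemma}[Holding and returning]\label{lem:return}
\leavevmode
\begin{enumerate}
\item From a state with $y=z=0$ and $s\le s_0$, the \emph{holding} feedback $h=(\beta-\gamma/s)_+$ is feasible for every admissible $u$. It keeps $y=0$ while $s\ge\gamma/\beta$.
\item There is $y_1>0$ with the following property. Suppose that a feasible pair has $s(t)\ge s_2$ and $y(t)\le y_1$. Then $h$ can be changed after $t$, keeping $u$, so that the new spare capacity $\tilde y$ reaches $\tilde y=\tilde y'=0$ within time $C\sqrt{y(t)}$, with $0\le\tilde y\le Cy(t)$ on the way.
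\item Feasible pairs exist.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The feedback is admissible because $(\beta-h_{\max})s_0<\gamma$. It gives $(\beta-h)s\le\gamma$, so the box $\{e\le\gamma\eps/\sigma,\ i\le\eps\}$ is invariant. The second claim follows from \eqref{eq:y}.

2. Let $2b=\sigma\min\{\beta s_1-\gamma,\ \gamma-(\beta-h_{\max})s_0\}>0$. By \eqref{eq:y}, every value $y''\in[-b,b]$ is produced by an admissible $h$ when $s\in[s_1,s_0]$ and $y+|z|$ is small. Follow the given pair as long as $z<-\sqrt{2by}$. During this phase $(\sqrt y)'\le-\sqrt{b/2}$, so it lasts at most $C\sqrt{y(t)}$ and $y$ decreases. Next use $y''=-b$ until $z=-\sqrt{2by}$, and then $y''=b$ until $y=z=0$. On the first of these two arcs $y+z^2/(2b)$ is constant, and it is at most $Cy(t)$ by Lemma~\ref{lem:apriori}. Both bounds follow.

3. If $\rho\le\min\{2b,y_1\}$, the last two arcs can be started from the initial state. Then hold.
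\end{proof}

\section{Dynamic Optimization}

\subsection{Problem Formulations}\label{sec:problems}

Problem $(\mathcal P_{\mathrm{strict}})$ is to minimize $\int_0^\infty e^{-\delta t}L_0\,dt$ over feasible pairs. We call its minimizers \emph{optimal}. Problem $(\mathcal P_\kappa)$ allows all admissible pairs and adds $\kappa(i-I_{\max})_+^2$ to $L_0$. Problem $(\mathcal P_{\kappa,T})$ also truncates the integral at $T$.

We use the following facts from \cite[Theorems 3.2--3.4]{MR}. Problem $(\mathcal P_\kappa)$ has minimizers. If a feasible pair exists, every sequence of them with $\kappa\to\infty$ has a subsequence converging weak-$*$ to an optimal pair. In particular, optimal pairs exist. For fixed $\kappa$, every sequence of minimizers of $(\mathcal P_{\kappa,T})$ with $T\to\infty$ has a subsequence converging weak-$*$ to a minimizer of $(\mathcal P_\kappa)$.

The following identity isolates the coupling between the instruments. It does not need Assumption~\ref{ass}. With $\bar c=c_V/\eps$, let
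\[
U(s)=\frac{\gamma}{s}+\delta\bar c\,s-2\sqrt{\gamma\delta\bar c}.
\]
Under Assumption~\ref{ass}, $U(s)=\gamma(s-s_*)^2/(s\,s_*^2)$.

\begin{lemma}[Reduced cost]\label{lem:cost}
There is a function $G(s,y,z)$, with $|G|\le C(1+z^2)/s^2$, such that along every feasible trajectory $e^{-\delta t}L_0/\eps=(e^{-\delta t}G)'+e^{-\delta t}L$, where
\begin{equation}\label{eq:L}
L=\mu(s)\,y-U(s)-\frac{uz}{\sigma s}+R,\qquad |R|\le C(\eps+u_{\max})\frac{y+z^2}{s^2}.
\end{equation}
Here $C$ depends only on $\beta,\sigma,\gamma,\delta,c_{NH},\bar c$ and an upper bound for $u_{\max}$.
\end{lemma}

\begin{proof}
Write $Df=f'-\delta f$ and $Q=(z+(\sigma+\gamma+\delta)y)/\sigma$. Then $F=\gamma-\Pi y-DQ$. Using \eqref{eq:s} we obtain
\begin{align*}
L_0/\eps&=(\beta+c_{NH})(1-y)-F/s+\bar c\,us,\\
-F/s&=-\gamma/s+\Pi y/s+D(Q/s)-uQ/s-\eps FQ/s^2,\\
us&=-\delta s-\eps\gamma+\eps\Pi y+D(\eps Q-s).
\end{align*}
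Moreover $FQ=DG_1+O(y+z^2)$, where $G_1=\gamma y/\sigma-Q^2/2=O(y+z^2)$. Since $s'/s$ is bounded, $FQ/s^2=D(G_1/s^2)+O((y+z^2)/s^2)$. Finally $uQ/s=uz/(\sigma s)+O(u_{\max}y/s)$, and any constant $a$ equals $D(-a/\delta)$. Collecting terms proves the claim.
\end{proof}

\subsection{Boundary-Maintenance Arcs}

The term $-uz/(\sigma s)$ in \eqref{eq:L} rewards vaccinating while prevalence falls. Its first consequence holds for all parameter values.

\begin{theorem}[No campaign ends on an arc]\label{thm:rigid}
Let the data be arbitrary, with $c_H,\delta,u_{\max}>0$. If an optimal pair has $i\equiv I_{\max}$ on an open interval $K$, then $u=u_{\max}\one_{\{t>t_1\}}$ a.e.\ on $K$, for some $t_1\in\overline K$.
\end{theorem}

\begin{proof}
We may assume $K\subset(t_{\mathrm{delay}},\infty)$. On $K$ we have $s'=-\gamma\eps-us$, so $K$ is bounded. The function $h=\beta-\gamma/s$ is strictly decreasing, so $0<h<h_{\max}$ on $K$. By Lemma~\ref{lem:cost}, no feasible modification on a subinterval that restores the state at its right end can lower $\int e^{-\delta t}L$ over that subinterval.

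\textbf{Step 1: $u$ is bang--bang.}
Since $U$ is strictly convex, $U'(s(t))$ vanishes for at most one $t$. Take a compact subinterval of $K$ that avoids this time. Vary $u$ there, keeping $y=0$ and both endpoint values of $s$. The range of $s$ is unchanged, so $h$ remains admissible, and $L=-U(s)$. Among these paths $s$ there is a pointwise largest one, with $u=0$ and then $u=u_{\max}$. There is also a pointwise smallest one, with the opposite order. The optimal path is the former if $U'>0$ and the latter if $U'<0$. Hence $u$ is bang--bang on $K$, with at most three switches.

\textbf{Step 2: no switch is downward.}
Suppose that $u$ drops from $u_{\max}$ to $0$ at $t_0\in K$. Take a smooth $\chi\ge0$ supported in $(-1,1)$, with $\chi(0)>0$, and put $\tilde y(t)=\lambda^2\chi((t-t_0)/\lambda)$ and $\tilde z=\tilde y'$. With $u$ unchanged, \eqref{eq:s} gives
\[
\tilde s=s+\eps\tilde z/\sigma+O(\lambda^2)\qquad\text{on }[t_0-\lambda,t_0+\lambda].
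\]
The derivative of $\tilde s(t_0+\lambda)$ with respect to the switching time is bounded away from zero. Moving the switch by $O(\lambda^2)$ therefore restores $s(t_0+\lambda)$, and it preserves the displayed expansion. If $\|\chi''\|_\infty$ and $\lambda$ are small, the new pair is feasible by \eqref{eq:y}.

The terms $\mu\tilde y$ and $R$ change $\int e^{-\delta t}L$ by $O(\lambda^3)$. So does $U(\tilde s)-U(s)=\eps U'(s(t_0))\tilde z/\sigma+O(\lambda^2)$, because $\int\tilde z=0$. The remaining term is
\[
-\int e^{-\delta t}\frac{\tilde u\tilde z}{\sigma\tilde s}\,dt
=-\frac{e^{-\delta t_0}u_{\max}\chi(0)}{\sigma s(t_0)}\,\lambda^2+O(\lambda^3).
\]
For small $\lambda$ this contradicts optimality.
\end{proof}

From now on Assumption~\ref{ass} is in force. By Lemma~\ref{lem:apriori}, $G$ and $L$ grow at most like $e^{C\eps t}$. An optimal pair therefore minimizes
\[
\mathcal J_t=\int_t^\infty e^{-\delta(r-t)}L\,dr
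\]
among the feasible pairs that agree with it up to time $t$. The same lemma shows, for every feasible pair with $s(t)\ge s_2$, that
\begin{equation}\label{eq:tail}
s\ge s_1\text{ on }[t,t+c/\eps],\quad\text{and later times contribute $O(e^{-c/\eps})$ to }\mathcal J_t .
\end{equation}

\begin{proposition}[Optimal paths stay near capacity]\label{prop:turnpike}
Let Assumption~\ref{ass} hold, allowing any $u_{\max}\in[0,\bar u\eps]$. Every optimal pair satisfies
\[
E(t):=\int_t^\infty e^{-\delta(r-t)}y(r)\,dr\le C\bigl(u_{\max}^2+e^{-c/\eps}\bigr)
\]
whenever $t\ge1$ and $s(t)\ge s_2$. In particular, if $u_{\max}=0$, then $y(t)\le Ce^{-c/\eps}$ at these times.
\end{proposition}

\begin{proof}
Write $\eta=u_{\max}^2+e^{-c/\eps}$, and consider only times with $s(t)\ge s_2$.

\textbf{Step 1: comparison.}
Suppose $y(t)\le y_1$. Compare with the pair that keeps $u$, returns to capacity by Lemma~\ref{lem:return}, and then holds. Its value $\tilde E$ of $E(t)$ is at most $Cy(t)^{3/2}+Ce^{-c/\eps}$. Put $d=y-\tilde y$. By \eqref{eq:s}, the function $\Delta=s-\tilde s-\eps(d'+(\sigma+\gamma)d)/\sigma$ vanishes at $t$ and solves
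\[
\Delta'+u\Delta=\eps\gamma d-\eps u\,(d'+(\sigma+\gamma)d)/\sigma .
\]
Hence
\[
|s-\tilde s-\eps d'/\sigma|(r)\le C\eps\Bigl(|d(r)|+\int_t^r\bigl(|d|+u_{\max}|d'|\bigr)\Bigr).
\]
On $[t,t+c/\eps]$ we have $U(s)-U(\tilde s)=a(r)(s-\tilde s)$, with $a$ and $a'$ bounded. Integrate the term $\eps ad'/\sigma$ by parts. Also note that $\int_t^\infty e^{-\delta(r-t)}|z|\,dr\le C\sqrt E$, and likewise for $\tilde z$. It follows that the $U$-terms of the two costs on this interval differ by at most
\[
C\eps(E+\tilde E)+Cu_{\max}\bigl(\sqrt E+\sqrt{\tilde E}\bigr)+Ce^{-c/\eps}.
\]
The terms $uz/(\sigma s)$ and $R$ obey the same bound. Since $\mu(s)\ge\mu(s_0)>0$, optimality, \eqref{eq:tail} and Young's inequality give
\begin{equation}\label{eq:E}
E(t)\le C_1\bigl(y(t)^{3/2}+\eta\bigr).
\end{equation}

\textbf{Step 2: trapping.}
Let $E_1>0$ be a small constant, and suppose $2C_1\eta\le E(t)\le E_1$. Either $y(t)>y_1$ or \eqref{eq:E} applies. In both cases $y(t)\ge(E/2C_1)^{2/3}\ge2\delta E$. Thus
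\[
E'=\delta E-y\le-\tfrac12(E/2C_1)^{2/3}.
\]
By \eqref{eq:E}, $E(0)\le C_1(\rho^{3/2}+\eta)$. If $\rho$ is small, $E$ is therefore at most $2C_1\eta$ by time $1$, and it cannot exceed this level afterwards. The last claim follows from Lemma~\ref{lem:apriori}.
\end{proof}

It follows that $c\eps\le-s'\le C\eps$ while $t\ge1$ and $s\ge s_2$. So every optimal path reaches $s_*$ at a unique time $t_\eps\in[c/\eps,C/\eps]$. The pulses occur near this time.

\subsection{The Limit Problems}

\subsubsection{The fast problem}

Define the positive constants
\begin{gather*}
h_*=\beta-\gamma/s_*,\qquad A=\sigma s_*h_*,\qquad B=\sigma s_*(h_{\max}-h_*),\qquad \mu_*=\mu(s_*),\\
k=\frac{\bar u}{\sigma s_*},\qquad m=\frac1{3A}+\frac1{6B},\qquad \Lambda=\frac{k^2}{4\mu_*m},\qquad p_0=\frac{4\Lambda}{27}.
\end{gather*}
We will look at $Y=y/\eps^2$ in the fast time $\tau=t/\eps$. Near $t_\eps$ the constraints become $Y\ge0$ and $-A\le Y''\le B$. The part of $L/\eps^2$ that involves $Y$ becomes $\mu_*Y-k\vartheta Y'$, where $\vartheta=u/u_{\max}$.

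For $w>0$, the \emph{cycle} $Y_w$ is the periodic function with $Y_w(0)=Y_w'(0)=0$ whose derivative alternately rises from $-w$ to $w$ with slope $B$ (lockdown) and falls back with slope $-A$ (release). Time $0$ is the middle of a lockdown. The period is $2w(1/A+1/B)$. Let $\langle\Phi\rangle_w$ be the mean of $\Phi(Y,Z)$ along $(Y_w,Y_w')$, and set $\langle\Phi\rangle_0=\Phi(0,0)$.

Along a cycle, $Z$ is uniformly distributed on $[-w,w]$. We have $Y=Z^2/(2B)$ during lockdown and $Y=w^2/(2B)+(w^2-Z^2)/(2A)$ during release. Averaging gives
\begin{equation}\label{eq:means}
\langle Y\rangle_w=mw^2,\qquad
\langle\one_{\{Z>w(1-2\theta)\}}\rangle_w=\theta,\qquad
\langle Z\one_{\{Z>w(1-2\theta)\}}\rangle_w=w\theta(1-\theta)
\end{equation}
for $\theta\in[0,1]$. The next lemma reduces the nonconvex fast problem to this family of cycles.

\begin{lemma}[Rearrangement into cycles]\label{lem:rain}
Let $\Phi:[0,\infty)\times\R\to\R$ be Lipschitz and nondecreasing in $Y$. Suppose that both functions $\zeta\mapsto\Phi(Y,\pm\zeta)/\zeta$ are nonincreasing on $(0,\infty)$, and that $\langle\Phi\rangle_w\ge0$ for all $w\ge0$. Then every periodic $Y\in W^{2,\infty}$ with $Y\ge0$ and $-A\le Y''\le B$ satisfies $\int\Phi(Y,Y')\,d\tau\ge0$ over a period.
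\end{lemma}

\begin{proof}
For constant $Y$ use $\Phi(Y,0)\ge\Phi(0,0)\ge0$. Fej\'er means preserve the constraints and converge in $C^1$. We may thus assume that $Y$ is a nonconstant trigonometric polynomial. A period then splits into finitely many maximal monotone pieces, alternately rising and falling.

\textbf{Step 1: rainflow decomposition.}
We claim that there are finitely many intervals $[a_j,b_j]\subset[0,\infty)$, called bars, with the following property. For each closed interval $X$, the number of rising pieces whose range contains $X$ is at most the number of bars containing $X$, with equality if $X$ is a point. The same holds for falling pieces.

The claim concerns only the cyclic sequence of ranges, and we use induction on its length. If there are two pieces, take their common range. Otherwise choose a shortest range $[a,b]$. Its neighbours have ranges $[a',b]$ and $[a,b']$ with $a'\le a$ and $b\le b'$. Declare $[a,b]$ a bar. Replace the three pieces by one with range $[a',b']$ and the direction of the neighbours. The induction closes because
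\[
\one_{X\subset[a',b]}+\one_{X\subset[a,b']}\le\one_{X\subset[a',b']}+\one_{X\subset[a,b]},
\]
with equality for points.

\textbf{Step 2: comparison of speeds.}
On a monotone piece, $Y'$ vanishes at both ends and $\frac{d}{dY}(Y')^2/2\in[-A,B]$. If the piece crosses the level $x$ with speed $|Y'|\ge\zeta$, its range therefore contains
\[
X=[x-\zeta^2/(2B),\ x+\zeta^2/(2A)].
\]
Each bar is the range of a lifted cycle $a_j+Y_{w_j}$. That cycle crosses $x\in(a_j,b_j)$ once in each direction, with speed
\[
\zeta_j(x)=\min\Bigl\{\sqrt{2B(x-a_j)},\ \sqrt{2A(b_j-x)}\Bigr\}.
\]
We have $\zeta_j(x)\ge\zeta$ exactly when the bar contains $X$. Fix a noncritical level $x$. By Step 1, there are as many upward crossings as bars containing $x$, and the $n$th largest crossing speed is at most the $n$th largest $\zeta_j(x)$. The same holds for downward crossings. Changing variables on each piece and using both monotonicity assumptions, we get
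\begin{align*}
\int\Phi(Y,Y')\,d\tau&=\int\sum_{\tau:\,Y(\tau)=x}\frac{\Phi(x,Y'(\tau))}{|Y'(\tau)|}\,dx
\ge\sum_j\int_{a_j}^{b_j}\frac{\Phi(x,\zeta_j)+\Phi(x,-\zeta_j)}{\zeta_j}\,dx\\
&=\sum_j\int\Phi(a_j+Y_{w_j},Y_{w_j}')\,d\tau\ge\sum_j\int\Phi(Y_{w_j},Y_{w_j}')\,d\tau\ge0.\qedhere
\end{align*}
\end{proof}

Now attach a shadow reward $p\in\R$ to vaccination, and define
\[
H(p)=\max_{w\ge0}\bigl\langle(kZ+p)_+-\mu_*Y\bigr\rangle_w .
\]
Let $g$ be the concave envelope of $\theta^2(1-\theta)^2$ on $[0,1]$, and put
\[
S=\{0\}\cup[\tfrac13,\tfrac23]\cup\{1\},\qquad
w(\theta)=\frac{k\theta(1-\theta)}{2\mu_*m},\qquad
P(\theta)=2w(\theta)\Bigl(\frac1A+\frac1B\Bigr).
\]

\begin{lemma}[The best cycle]\label{lem:cell}
We have $g(\theta)=\theta^2(1-\theta)^2$ on $S$, and $H(p)=\max_{\theta\in[0,1]}\{p\theta+\Lambda g(\theta)\}$. For $|p|\ne p_0$ the maximizer $\Theta(p)$ is unique. It is $0$ for $p<-p_0$ and $1$ for $p>p_0$. For $|p|<p_0$ it is the solution $\theta\in(1/3,2/3)$ of
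\[
p=2\Lambda\theta(1-\theta)(2\theta-1).
\]
In this last case $H(p)>p_+$, the only maximizing amplitude is $w=w(\theta)$, and $p=-kw(1-2\theta)$.
\end{lemma}

\begin{proof}
By \eqref{eq:means}, $H(p)$ is the maximum of $p\theta+kw\theta(1-\theta)-\mu_*mw^2$ over $w\ge0$ and $\theta\in[0,1]$. For fixed $\theta$ the maximum is attained only at $w(\theta)$, and it equals $p\theta+\Lambda\theta^2(1-\theta)^2$.

We have $\theta(1-\theta)^2\le4/27$ on $[0,1]$, with equality only at $1/3$. The second derivative of $\theta^2(1-\theta)^2$ is $2-12\theta(1-\theta)$, which is negative on $[1/3,2/3]$. By symmetry, $g$ equals $\theta^2(1-\theta)^2$ on $[1/3,2/3]$ and $\frac4{27}\min\{\theta,1-\theta\}$ elsewhere. The assertions follow. The last one is stationarity in $\theta$ at fixed $w$.
\end{proof}

\subsubsection{The slow problem}

The slow variable is $\xi=(s_*-s)/\eps$. Given $a\in\R$ and $\xi(a)$, consider
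\[
\mathcal G(\vartheta)=\int_a^\infty e^{-\delta t}\Bigl(\frac{\gamma\xi^2}{s_*^3}+\Lambda g(\vartheta)\Bigr)dt,
\qquad \xi'=\gamma+\bar us_*\vartheta,\quad 0\le\vartheta\le1 .
\]
Put $\omega=2\gamma\bar u/s_*^2=2\delta\bar c\bar u$.

\begin{lemma}[The slow profile]\label{lem:slow}
The functional $\mathcal G$ has a maximizer, and every maximizer $\theta$ satisfies, a.e.\ on $(a,\infty)$,
\begin{equation}\label{eq:slow}
\theta=\Theta(p),\qquad \xi'=\gamma+\bar us_*\theta,\qquad p(t)=\omega\int_0^\infty e^{-\delta r}\xi(t+r)\,dr .
\end{equation}
On the whole line, \eqref{eq:slow} has exactly one solution with $\xi(0)=0$. It satisfies
\begin{equation}\label{eq:slope}
2\bar c\bar u\,\gamma\le p'\le2\bar c\bar u\,(\gamma+\bar us_*).
\end{equation}
\end{lemma}

\begin{proof}
Since $g$ is concave, $\mathcal G$ is weak-$*$ upper semicontinuous, so a maximizer $\theta$ exists. Define $p$ from its trajectory as in \eqref{eq:slow}. Differentiation under the integral gives \eqref{eq:slope}. Convexity of $\xi^2$ and Fubini's theorem give, for every $\vartheta$,
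\[
0\ge\mathcal G(\vartheta)-\mathcal G(\theta)\ge\int_a^\infty e^{-\delta t}\bigl(p(\vartheta-\theta)+\Lambda g(\vartheta)-\Lambda g(\theta)\bigr)dt .
\]
Since $|p|=p_0$ at no more than two times, $\theta=\Theta(p)$ a.e.

For a solution on $\R$, regard $q=p'$ as a function of $p$. From $q'=\delta q-\omega\xi'$ we obtain
\[
\frac{dq}{dp}=\delta-\frac{\omega(\gamma+\bar us_*\Theta(p))}{q},\qquad
q=\frac{\omega(\gamma+\bar us_*)}{\delta}\quad\text{for }p\ge p_0 .
\]
The interval in \eqref{eq:slope} is invariant as $p$ decreases, and the right side is Lipschitz in $q$ there. So this problem has exactly one solution $q(p)$. The function $\omega\xi=\delta p-q(p)$ is an increasing bijection of $\R$. Hence $\xi(0)=0$ determines $p(0)$, and $p'=q(p)$ determines $p$. Conversely, these formulas define a solution of \eqref{eq:slow}, because $p$ grows linearly.
\end{proof}

From now on $(\xi,p,\theta)$ denotes this solution, and $W=\{t:|p(t)|<p_0\}$. By \eqref{eq:slope}, $W$ is a nonempty bounded open interval. The profile $\theta$ equals $0$ before $W$, increases continuously from $1/3$ to $2/3$ on $W$, and equals $1$ after $W$.

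\subsection{Variational Convergence and the Number of Campaigns}

\begin{theorem}[Optimal vaccination is pulsed]\label{thm:main}
Let Assumption~\ref{ass} hold, and choose any optimal pair for each $\eps$. Measure time from $t_\eps$, and write $\theta_\eps=u/u_{\max}$ and $Y_\eps=y/\eps^2$. As $\eps\to0$, the following hold.
\begin{enumerate}
\item \textbf{Average rate.} $\theta_\eps\rightharpoonup^*\theta$ on every bounded interval.
\item \textbf{Shape of the pulses.} Fix $M>0$. For $t\in W$ put $w=w(\theta(t))$, and consider the $L^1(0,M)$ distance from
\[
\tau\mapsto\bigl(Y_\eps,\ \theta_\eps,\ h/h_{\max}\bigr)(t+\eps\tau)
\]
to the set of time translates of
\[
\bigl(Y_w,\ \one_{\{Y_w'>w(1-2\theta(t))\}},\ \one_{\{Y_w''=B\}}\bigr).
\]
This distance tends to $0$ in measure on $W$. Moreover, the measure of $\{t\in W:i(t)=I_{\max}\}$ tends to $0$.
\item \textbf{Number of campaigns.}
\[
\liminf_{\eps\to0}\eps\,N(\theta_\eps;W)\ \ge\ \mathcal N:=\int_W\frac{dt}{P(\theta(t))}
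\ \ge\ \frac{(1-\ln2)\,h_*(1-h_*/h_{\max})}{2\bar c\,(\gamma+\bar us_*)}>0 .
\]
\item \textbf{Sharpness up to negligible changes.} There are $\{0,1\}$-valued functions $\hat\theta_\eps$ with $\|\hat\theta_\eps-\theta_\eps\|_{L^1(W)}\to0$ and $\limsup\eps N(\hat\theta_\eps;W)\le\mathcal N$.
\end{enumerate}
\end{theorem}

\begin{proof}
For items 1--3 it suffices to argue along a subsequence of an arbitrary sequence $\eps\to0$.

\textbf{Step 1: compactness.}
Let $Z_\eps=z/\eps$ and $\xi_\eps=(s_*-s)/\eps$. By Lemma~\ref{lem:apriori}, $Z_\eps^2\le CY_\eps$ and $|\xi_\eps'|\le C$. On any bounded interval and for small $\eps$, Proposition~\ref{prop:turnpike} gives $\int_t^{t+1}Y_\eps\le C$. Hence $y,z\to0$ and $s\to s_*$ locally uniformly, and \eqref{eq:y} becomes
\begin{equation}\label{eq:acc}
y''=-A+(A+B)\,h/h_{\max}+o(1),
\end{equation}
with a locally uniform error.

Pass to a subsequence along which $Y_\eps\,dt$ converges vaguely to a measure $\mathcal Y$. Let $\bar Y$ be the density of its absolutely continuous part. We may also assume that $(Y_\eps,Z_\eps,\theta_\eps)$ generates a Young measure $(\nu_t)$ in the variables $(Y,Z,\vartheta)$. Since $Z_\eps$ is bounded in $L^2_{\mathrm{loc}}$, it represents the weak limits of all continuous integrands of growth $O(1+|Z|)$. In particular $\theta_\eps\rightharpoonup^*\bar\theta=\int\vartheta\,d\nu_t$. By \eqref{eq:s}, $\xi_\eps\to\bar\xi$ locally uniformly, where $\bar\xi'=\gamma+\bar us_*\bar\theta$ and $\bar\xi(0)=0$. Set
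\[
\mathcal E(t)=\mu_*\bar Y(t)-k\int\vartheta Z\,d\nu_t .
\]

\textbf{Step 2: a pointwise lower bound.}
Let $\Phi=\mu_*Y+\Psi(Y,Z)$ satisfy the hypotheses of Lemma~\ref{lem:rain}, with $|\Psi|\le C(1+|Z|)$. Take a compact interval $K$ and a smooth $\chi\ge0$ supported in its interior, with $\max\chi<1$. By \eqref{eq:acc}, $(\chi y)''=\chi y''+o(1)$ lies in $[-A,B]$ for small $\eps$. Apply Lemma~\ref{lem:rain} to the periodic extension of $\tau\mapsto\eps^{-2}(\chi y)(\eps\tau)$. This gives
\[
\int_K\Phi(\chi Y_\eps,\ \chi Z_\eps+\eps\chi'Y_\eps)\,dt\ge0 .
\]
As $\Phi$ is Lipschitz and nondecreasing in $Y$, it follows that
\[
\int_K\Phi(Y_\eps,Z_\eps)\,dt\ge-C_K\|1-\chi\|_{L^2(K)}-o(1).
\]
Let $\eps\to0$ and then $\chi\to1$. We get $\mu_*\mathcal Y(K)+\int_K\int\Psi\,d\nu_t\,dt\ge0$. By Lebesgue differentiation, $\mu_*\bar Y(t)+\int\Psi\,d\nu_t\ge0$ for a.e.\ $t$.

For a number $q$ and $\psi\in C_c^1(\R^2)$, define
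\[
H(q,\psi)=\max_{w\ge0}\langle(kZ+q)_+-\mu_*Y+\psi\rangle_w,
\]
and take $\Psi=H(q,\psi)-(kZ+q)_+-\psi$. Then $\langle\Phi\rangle_w\ge0$ for all $w$, and
\[
\Phi_Y=\mu_*-\psi_Y,\qquad \Phi-Z\Phi_Z\ge H(q)-q_+-2\|\psi\|_\infty-\|Z\psi_Z\|_\infty .
\]
The monotonicity hypotheses of Lemma~\ref{lem:rain} hold when both right sides are nonnegative. By Lemma~\ref{lem:cell}, this is so for $\psi=0$ and every $q$. For $|q|<p_0$ it is also so for $\eta\psi$ when $|\eta|$ is small, locally uniformly in $q$. In these cases
\begin{equation}\label{eq:pointwise}
\mu_*\bar Y(t)-\int(kZ+q)_+\,d\nu_t+H(q,\eta\psi)\ge\eta\int\psi\,d\nu_t .
\end{equation}
Restrict to rational $q,\eta$ and to a countable, uniformly dense set of functions $\psi$, so that one null set of times serves for all. By continuity, \eqref{eq:pointwise} then holds for real $q$ as well.

Take $\psi=0$ and use $\vartheta x\le x_+$. This gives $\mathcal E\ge q\bar\theta-H(q)$ for all $q$. By Lemma~\ref{lem:cell} and convex duality,
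\begin{equation}\label{eq:lower}
\mathcal E\ge-\Lambda g(\bar\theta)\quad\text{a.e.}
\end{equation}

\textbf{Step 3: liminf inequality.}
Fix $n\ge1$. Choose $a_\eps\in[-n-1,-n]$ with $Y_\eps(a_\eps)\le C$, and a further subsequence with $a_\eps\to a$. The optimal pair minimizes
\[
\mathcal I_\eps=\eps^{-2}\int_{a_\eps}^\infty e^{-\delta t}L\,dt
\]
among its feasible continuations from $a_\eps$. For each continuation, while $s\ge s_1$,
\begin{equation}\label{eq:scaled}
\eps^{-2}L=(\mu(s)+O(\eps))Y_\eps-\frac{\bar u}{\sigma s}\theta_\eps Z_\eps-\frac{\gamma\xi_\eps^2}{s\,s_*^2}.
\end{equation}
Since $Z_\eps^2\le CY_\eps$, this is at least $-C_n(1+t^2)$. Together with \eqref{eq:tail}, this bounds the contribution of large times from below. Passing to the limit on bounded intervals, we obtain
\begin{equation}\label{eq:liminf}
\liminf\mathcal I_\eps\ge\int_a^\infty e^{-\delta t}\Bigl(\mathcal E-\frac{\gamma\bar\xi^2}{s_*^3}\Bigr)dt\ge-\mathcal G(\bar\theta)\ge-\max\mathcal G ,
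\end{equation}
where $\mathcal G$ starts from $\bar\xi(a)$.

\textbf{Step 4: recovery sequence.}
Let $\vartheta$ be an $S$-valued step function on $[a,\infty)$ with bounded support, and let $0<\lambda<1$. From $a_\eps$, return to capacity by Lemma~\ref{lem:return}. This takes time $O(\eps)$ and keeps $\tilde y=O(\eps^2)$, so it contributes $O(\eps)$ to $\mathcal I_\eps$.

Afterwards, on each step with $\vartheta\in[1/3,2/3]$, put $w=w(\vartheta)$ and run as many whole periods as fit of
\[
\tilde y=\lambda\eps^2Y_w(\cdot/\eps),\qquad \tilde u=u_{\max}\one_{\{Y_w'(\cdot/\eps)>w(1-2\vartheta)\}},
\]
starting and ending at $\tilde y=\tilde y'=0$. At all other times hold, with $\tilde u=u_{\max}\vartheta$. Relation \eqref{eq:acc} also holds for this path. Since $\lambda<1$ and $t_\eps\to\infty$, the pair is feasible for small $\eps$.

By \eqref{eq:means}, $\tilde u/u_{\max}\rightharpoonup^*\vartheta$, and the first two terms of \eqref{eq:scaled} average to
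\[
\lambda\bigl(\mu_*mw^2-kw\vartheta(1-\vartheta)\bigr)=-\lambda\Lambda g(\vartheta).
\]
Use dominated convergence and \eqref{eq:tail}, and then let $\lambda\to1$. Optimality gives $\limsup\mathcal I_\eps\le-\mathcal G(\vartheta)$.

Maximizers of $\mathcal G$ are $S$-valued by Lemma~\ref{lem:slow}, so such step functions approximate them in $L^1_{\mathrm{loc}}$. Hence equality holds throughout \eqref{eq:liminf}. Thus $\bar\theta$ maximizes $\mathcal G$, and \eqref{eq:lower} is an equality a.e.\ on $(a,\infty)$. As $n$ is arbitrary, Lemma~\ref{lem:slow} gives $\bar\theta=\theta$ on $\R$. This proves item 1.

\textbf{Step 5: the Young measure.}
For a.e.\ $t\in W$, write $p=p(t)$ and $w=w(\theta(t))$. Step 4 gives
\[
\mu_*\bar Y-\int\vartheta(kZ+p)\,d\nu_t=-\Lambda g(\theta)-p\theta=-H(p).
\]
Compare this with \eqref{eq:pointwise} for $q=p$ and $\psi=0$. Since $\vartheta x\le x_+$, that inequality is an equality, and
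\begin{equation}\label{eq:defect}
\int\bigl[(kZ+p)_+-\vartheta(kZ+p)\bigr]\,d\nu_t=0 .
\end{equation}
Now \eqref{eq:pointwise} reads $\eta\int\psi\,d\nu_t\le H(p,\eta\psi)-H(p)$. The function of the amplitude maximized in $H(p)$ is continuous, tends to $-\infty$, and has the unique maximizer $w$. The right side is therefore $\eta\langle\psi\rangle_w+o(\eta)$. Both signs of $\eta$ are allowed, so $\int\psi\,d\nu_t=\langle\psi\rangle_w$.

Thus the $(Y,Z)$-marginal of $\nu_t$ is the occupation measure of the cycle $Y_w$. It gives no mass to the closed set $\{Y=0\}$. This proves the last claim of item 2.

\textbf{Step 6: blow-up.}
Let $t$ be uniformly distributed on $W$. Consider the random element consisting of $t$ and the three functions
\[
\tau\mapsto(Y_\eps,\theta_\eps,h/h_{\max})(t+\eps\tau).
\]
Before the initial time, extend $y$ as in Lemma~\ref{lem:apriori} and the controls by zero. Use the $C^1_{\mathrm{loc}}$ topology for the first function and the weak-$*$ topology for the other two. The laws are tight, because $y''$ is bounded and $Y_\eps,Z_\eps$ are bounded in $L^1(W)$. By the theorems of Prokhorov and Skorokhod, we may assume almost sure convergence to a limit $(t,Y,\vartheta,\hat h)$.

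A shift by $\eps\tau$ does not change the Young measure. So for each $\tau$, conditionally on $t$, the point $(Y(\tau),Y'(\tau))$ is distributed as in Step 5. Use rational $\tau$ and continuity, and then Fubini's theorem. Almost surely, $(Y,Y')$ stays on the closed curve traced by $(Y_w,Y_w')$, and $Y'\ne0$ a.e. Differentiating the equations of the two parabolic arcs of this curve gives $Y''=B$ a.e.\ on the lower arc and $Y''=-A$ a.e.\ on the upper arc. Hence $Y$ is a time translate of $Y_w$.

By \eqref{eq:acc}, $\hat h=\one_{\{Y''=B\}}$. By \eqref{eq:defect} and Fatou's lemma, almost surely $(kY'+p(t))_+=\vartheta\,(kY'+p(t))$ for a.e.\ $\tau$. By Lemma~\ref{lem:cell} this means $\vartheta=\one_{\{Y'>w(1-2\theta(t))\}}$. Weak-$*$ convergence of $[0,1]$-valued functions to an indicator implies convergence in $L^1_{\mathrm{loc}}$. This proves item 2.

\textbf{Step 7: counting.}
The limit $\vartheta$ has one campaign per period, so $N(\vartheta;[0,M])\ge M/P(\theta(t))-2$. Let $W'$ be an open interval with closure in $W$. Superadditivity, lower semicontinuity and Fatou's lemma give
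\[
\liminf\eps M\,N(\theta_\eps;W)\ge\liminf\int_{W'}N(\theta_\eps;[t,t+\eps M])\,dt\ge\int_{W'}\Bigl(\frac{M}{P(\theta(t))}-2\Bigr)dt .
\]
Divide by $M$, and let $M\to\infty$ and $W'\uparrow W$. This is the first inequality of item 3.

By Lemma~\ref{lem:cell}, $dp=\Lambda(12\theta(1-\theta)-2)\,d\theta$ on $W$. Therefore
\[
\int_W\frac{p'\,dt}{P(\theta)}=\frac k4\,\frac{AB}{A+B}\int_{1/3}^{2/3}\Bigl(12-\frac{2}{\theta(1-\theta)}\Bigr)d\theta
=(1-\ln2)\,\bar u\,h_*\Bigl(1-\frac{h_*}{h_{\max}}\Bigr).
\]
The second inequality of item 3 now follows from \eqref{eq:slope}.

For item 4, cut $W$ by a grid of mesh $\eps M$. On each full cell, replace $\theta_\eps$ by the nearest translate of the vaccination pattern belonging to the left endpoint $t$ of the cell. Use $0$ on the two incomplete cells. By item 2 and averaging over the offset of the grid, some offset makes the total $L^1$ error $o(1)$. Each cell contains at most $M/P(\theta(t))+2$ intervals on which the new function equals $1$. So $\eps$ times its campaign count is at most $\mathcal N+2|W|/M+o(1)$. Let $M\to\infty$ slowly as $\eps\to0$.
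\end{proof}

The approximating problems of \cite{MR} inherit the pulses. We return to the original time variable.

\begin{corollary}[Penalized and finite-horizon problems]
Let Assumption~\ref{ass} hold, and fix a sufficiently small $\eps$. For all sufficiently large $\kappa$, every minimizer of $(\mathcal P_\kappa)$ satisfies
\[
N(u/u_{\max};[0,C/\eps])\ge\mathcal N/(2\eps).
\]
For each such $\kappa$ and all sufficiently large $T$, so does every minimizer of $(\mathcal P_{\kappa,T})$.
\end{corollary}

\begin{proof}
The admissible pairs that satisfy the inequality form a relatively weak-$*$ open set. Theorem~\ref{thm:main} applies to every choice of optimal pairs, so for small $\eps$ this set contains all of them. The two convergence results recalled in Section~\ref{sec:problems} give the claims in turn.
\end{proof}

\section{Numerical Illustration}

We evaluate the formulas above; no simulation is involved. Take the values $\beta=0.5$, $\sigma=0.2$, $\gamma=0.1$ and $h_{\max}=0.2$ used in \cite{MR}. Choose $\delta=0.05$, $c_{NH}=0.1$, $\bar c=32$, $\bar u=1$, $s_0=0.3$, and any fixed delay. Then $s_*=0.25$, and item 2 of Assumption~\ref{ass} reads
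\[
0.2<0.25<0.3<\min\{1,\ 1/3,\ 0.3125\}.
\]
The constants are $h_*=0.1$, $A=B=0.005$, $\mu_*=0.15$, $k=20$, $m=100$ and $\Lambda=20/3$. A cycle with vaccination share $\theta$ lasts $\frac{1600}{3}\theta(1-\theta)\,\eps$, and half of it is spent in full lockdown. Theorem~\ref{thm:main} gives $\mathcal N\ge6.8\times10^{-4}$. In this example the bound therefore predicts many pulses only at very small capacities.

\section{Conclusion and Future Directions}

In the model of \cite{MR}, no bound on the number of optimal vaccination campaigns holds uniformly in the parameters. The single-campaign theorems for vaccination alone thus have no counterpart in this discounted two-instrument problem. Under Assumption~\ref{ass}, the passage from no vaccination to full vaccination takes at least of order $1/I_{\max}$ pulses, and these pulses replace the boundary-maintenance arc on the window where they occur.

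The result limits what structure theorems can say, and it is not a policy recommendation. The pulses are short, they enter the cost only at relative order $\eps^2$, and the regime requires discounting that is strong relative to epidemic growth.

Two questions remain open. Our upper bound on the count holds only after a change that is negligible in $L^1$, so we have not excluded additional campaigns or interruptions of vanishing total length. We also do not know whether one fixed set of parameters can force infinitely many campaigns.

\end{document}
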